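\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{dff}{Definition}
\newtheorem{fct}{Fact}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Pa}{Pa}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bi}{\leftrightarrow}

\title{The Price of Level-Complete Anytime Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove lower bounds on the number of conditional independence (CI) tests needed for anytime causal discovery, with a perfect oracle and in the possible presence of latent confounders. Call an algorithm \emph{level-complete} if it identifies all pairs that can be separated by at most $r$ variables before it conditions on more than $r$. The iterative causal discovery (ICD) algorithm was designed around this property, and in experiments it needs fewer tests than FCI. We show that no level-complete algorithm has this advantage on all graphs. There are graphs with $n$ observed nodes on which FCI finishes after $T=2^{\Theta(n)}$ tests, whereas every level-complete algorithm needs $T^{1.37}$. On other graphs FCI+ finishes after $O(n2^{n/2})$ tests, whereas every level-complete algorithm needs $2^{n-6}$. In the absence of selection bias this quadratic gap is the largest possible, up to a factor polynomial in $n$. We give a level-complete algorithm that uses $O(n^6T^2)$ tests on every such graph, where $T$ counts only the first stage of FCI or FCI+. ICD itself admits no polynomial bound. On graphs where FCI uses $O(n^4)$ tests, its original version uses $n^{\Omega(\log n)}$ and its revised version $n^{\Omega(\log\log n)}$, however the tests within an iteration are ordered.
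\end{abstract}

\section{Introduction}

Answering causal questions from observational data requires some knowledge of the causal graph. Under the causal Markov and faithfulness assumptions, part of this knowledge can be obtained from conditional independence (CI) tests \citep{sgs}. When confounders may be hidden, the independences among the observed variables are described by a maximal ancestral graph (MAG) \citep{rs}. The FCI algorithm recovers the equivalence class of this MAG as a partial ancestral graph (PAG) \citep{sgs,zhang}.

Tests with large conditioning sets are slow and unreliable, so one would like to postpone them and to be able to stop early. \citet{icd20} proposed the iterative causal discovery (ICD) algorithm for this purpose. Its iteration $r$ conditions on exactly $r$ variables. The correctness argument rests on an invariant: after iteration $r$, every pair that can be separated by at most $r$ variables has lost its edge. We call this property \emph{level-completeness}. In their oracle experiments the anytime behavior came at no cost, since ICD used fewer tests than FCI on each of 100 random graphs. The authors consider the concern that searching beyond the neighborhoods in early iterations could be expensive, and argue that orienting the graph between iterations compensates for it. They suggest better orderings of the tests as a source of further savings.

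In this paper, we ask whether this advantage can be made a guarantee, by ICD or by any other level-complete algorithm. We count calls to a perfect oracle and compare algorithms on the same graph with $n$ observed nodes.
\begin{enumerate}
\item No such guarantee is possible when latent confounders are allowed. On explicit graphs, every level-complete algorithm needs $T^{2-o(1)}$ tests where FCI+ needs $T$ (Theorem~\ref{thm:plus}). On others it needs $T^{1.37}$ tests where FCI needs $T$ (Theorem~\ref{thm:fci}). In both cases $T=2^{\Theta(n)}$, so an intermediate answer costs exponentially more than the final one.
\item For ICD itself, the loss against FCI is not bounded by any power, even on graphs without latent variables and under the best ordering of the tests (Theorem~\ref{thm:icd}).
\item Without selection bias, a square always suffices up to a factor $O(n^6)$ (Theorem~\ref{thm:upper}). In that setting the exponent $2$ against FCI+ is therefore exact.
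\end{enumerate}
The bounds in the first item concern level-complete algorithms. They do not apply to an algorithm that promises only that its intermediate claims are true.

\section{Related Work}

\citet{spirtes01} introduced anytime FCI, which limits the size of conditioning sets. \citet{icd21} revised ICD by requiring a conditioning set to contain the paths that lead to its members. For causally sufficient systems, the information contained in tests of bounded order was characterized by \citet{wl} and \citet{koc}. Our Lemma~\ref{lem:closure} is a local version of the closure arguments of \citet{spirtes01} and \citet{koc}.

FCI, RFCI \citep{rfci} and FCI+ \citep{fciplus} all begin with the adjacency search of the PC algorithm. For MAGs of degree $k$, FCI+ uses $O(n^{2(k+2)})$ tests, the square of the worst-case bound for PC. It guesses a set of neighbors at each end of an edge, and we borrow this idea. Its conditioning sets may be larger than necessary, so it gives no bound for level-complete algorithms. Our upper bound also differs in comparing with the actual cost of PC on each graph.

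Lower bounds on the number of CI tests were proved by \citet{rcd}, \citet{zsu} and \citet{mzu}. They apply to all correct algorithms, FCI included, and so cannot separate anytime algorithms from FCI. From the last two papers we take the method of deleting one edge in many ways, each detectable only by its own conditioning sets. Their alternatives are indexed by subsets of a clique. Ours are indexed by subsets of two disjoint neighborhoods, which PC searches only one at a time. We also use the containment of neighborhoods by which \citet{dr} relate ancestral graphs to bidirected graphs. We know of no earlier lower bound on the cost of level-completeness relative to FCI or FCI+.

\section{Lower Bounds for Anytime Iterative Discovery}

We first fix notation and describe the algorithms being compared. We then give a construction that forces an exhaustive search, and apply it against FCI+ and FCI. The section ends with the bound for ICD.

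\subsection{Preliminaries}

Our causal graphs have directed and bidirected edges. We write $\Pa$ for parents and $\An$ for ancestors, and every node is its own ancestor. A graph is \emph{ancestral} if it has no directed cycle and no bidirected edge between a node and one of its ancestors. It is a \emph{MAG} if, in addition, every nonadjacent pair is m-separated by some set. The m-separation relations of these MAGs are exactly the d-separation relations among the observed nodes of directed acyclic graphs (DAGs) with latent variables \citep{rs}. A \emph{test} $(A,E\mid\bZ)$ asks whether $\bZ$ separates the nodes $A,E\notin\bZ$ in the true MAG. Its \emph{order} is $|\bZ|$. We write $\binom{a}{\le b}=\sum_{i\le b}\binom ai$, and logarithms are to base $2$.

A walk may repeat nodes and edges, and each interior occurrence of a node is a collider or a non-collider. The walk is \emph{open} given $\bZ$ if its colliders are in $\bZ$ and its non-colliders are not. The \emph{augmented graph} on a node set joins two nodes if, within that set, they are adjacent or connected by a path whose interior nodes are all colliders.

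\begin{fct}[\citealp{rs,koster}]\label{fct:sep}
For distinct nodes $A,E\notin\bZ$ of an ancestral graph, the following are equivalent:
\begin{enumerate}
\item[(a)] $\bZ$ does not separate $A$ and $E$;
\item[(b)] some walk from $A$ to $E$ is open given $\bZ$;
\item[(c)] some walk from $A$ to $E$ has no non-collider in $\bZ$ and all colliders in $\An(\{A,E\}\cup\bZ)$.
\end{enumerate}
Moreover, for disjoint $\{A\}$, $\bR$ and $\bZ$, the set $\bZ$ separates $A$ from every node of $\bR$ if and only if it meets every path from $A$ to $\bR$ in the augmented graph on $\An(\{A\}\cup\bR\cup\bZ)$.
\end{fct}

An open walk lies within $\An(\{A,E\}\cup\bZ)$. Hence, if $\bZ$ separates $A$ and $E$, so does its intersection with any set that contains $A$ and $E$ and is closed under taking ancestors. By (b), deleting edges preserves all separations.

\begin{dff}[Level-completeness]
The \emph{$r$-skeleton} $H_r$ of a MAG is the undirected graph of the pairs that no set of at most $r$ nodes separates. An algorithm is \emph{level-complete} if, for every MAG and every $r$, it outputs $H_r$ before performing any test of order greater than $r$.
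\end{dff}

The definition asks for no orientations and for no tolerance of selection bias. Our lower bounds therefore also hold for algorithms that provide these.

\textbf{PC stage.} Start from the complete graph. At level $\ell=0,1,\dots$, test each ordered adjacent pair $(A,E)$ given the $\ell$-subsets of the other current neighbors of $A$. When one of them separates the pair, delete the edge and record the set. A pair separated by $\ell$ true neighbors of one endpoint is thus deleted by the end of level $\ell$. Once all degrees are at most $d$, the remaining levels use at most $n^22^d$ tests.

\textbf{FCI.} After the PC stage, orient the unshielded colliders. A \emph{PDS-path} is a path on which each interior node is a collider or forms a triangle with its two neighbors on the path. Test each remaining ordered pair $(A,E)$ given subsets of the nodes that PDS-paths reach from $A$. If at most $p$ nodes are reached from any node, this takes at most $n^22^p$ tests. The final orientation uses no tests.

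\textbf{FCI+.} This algorithm receives a valid bound $k$ on the degree, possibly $k=n$, and stops the PC stage after level $k$. It then tries adding each single node $W$ to each recorded separator $\bS$ of a pair $A,E$, which takes $O(n^3)$ tests. If the pair becomes dependent, it places arrowheads at $W$ on the edges to $\{A,E\}\cup\bS$. These arrowheads are correct and include those of the unshielded colliders. Further tests are made only for edges $A\bi E$ that match the pattern of \citet[Lemma~4]{fciplus}. The pattern requires a path $A'\bi A\bi E\bi E'$, together with paths from $E'$ to $A$ and from $A'$ to $E$ that never go against an arrowhead.

\subsection{Proposed Construction}

\begin{dff}[Frame]
A \emph{frame} is an undirected graph $F$ on four \emph{core} nodes $U,V,X,Y$ and four further disjoint sets $\bB_0,\bB_1,\bC_0,\bC_1$. With $\bB=\bB_0\cup\bB_1$ and $\bC=\bC_0\cup\bC_1$, its edges are
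\begin{enumerate}
\item all pairs of core nodes except $UV$;
\item all pairs in $\bB\cup\{U,X\}$ except those inside $\bB_0$;
\item all pairs in $\bC\cup\{V,Y\}$ except those inside $\bC_0$.
\end{enumerate}
The \emph{frame rule} answers a test $(A,E\mid\bZ)$ with ``dependent'' if and only if $F$ has a path from $A$ to $E$ whose interior lies in $\bZ$.
\end{dff}

Let $F[A]$ consist of $A$ and its neighbors in $F$. Call an ancestral graph \emph{nested} if its skeleton is contained in $F$ and every edge $A\to E$ satisfies $F[A]\subseteq F[E]$. This containment holds whenever $A\in\bB$ and $E\in\bB_1\cup\{U,X\}$, because then $F[A]\subseteq\bB\cup\{U,X\}\subseteq F[E]$. It also holds for $(A,E)=(U,X)$. The same is true of the mirror images, obtained by exchanging $\bB,U,X$ with $\bC,V,Y$.

\begin{lem}\label{lem:nested}
If a test is dependent in a nested graph, then it is dependent by the frame rule.
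\end{lem}

\begin{proof}
A walk from $A$ to $E$ without colliders has the form $A\leftarrow\cdots\leftarrow A'$ followed by $E'\to\cdots\to E$, where $A'=E'$ or $A'\bi E'$, and either directed part may be empty. Then $E'\in F[A']\subseteq F[A]$, so $A\in F[E']\subseteq F[E]$. The ends of such a walk are therefore equal or adjacent in $F$. Cutting an open walk at its colliders now gives a walk in $F$ with interior in $\bZ$.
\end{proof}

For each $\bI\subseteq\bB\cup\bC$ we define a graph $\M_\bI$ with skeleton $F-XY$. Order the nodes with $\bB_0\cup\bC_0$ first, then the remaining nodes of $\bI$, then the rest of $\bB\cup\bC$, and finally $U,V,X,Y$. Direct every edge whose earlier endpoint is in $\bI$ away from that endpoint. Put $U\to X$ and $V\to Y$. Make all other edges bidirected, including $U\bi Y$ and $V\bi X$. Thus, for $B\in\bB$,
\[
X\leftarrow B\to U\quad\text{if }B\in\bI,\qquad\qquad X\bi B\bi U\quad\text{if }B\notin\bI .
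\]
Directed edges follow the order. The earlier endpoint of a bidirected edge has no children unless the edge is $U\bi Y$ or $V\bi X$, and the only proper descendants of $U$ and $V$ are $X$ and $Y$, respectively. Hence $\M_\bI$ is ancestral. It is nested by the containments above.

\begin{lem}\label{lem:alt}
In $\M_\bI$, the set $\bI\cup\{U,V\}$ separates $X$ and $Y$. Every test $(A,E\mid\bZ)$ with $\bZ\setminus\{X,Y\}\ne\bI\cup\{U,V\}$ is answered by the frame rule. In particular, $\M_\bI$ is a MAG.
\end{lem}

\begin{proof}
Suppose a walk from $X$ to $Y$ is open given $\bI\cup\{U,V\}$. We may assume that it visits $X$ and $Y$ only at its ends. It lies within $\An(\{X,Y\})=\bI\cup\{U,V,X,Y\}$, so all its interior nodes are colliders. Its first edge must then be $X\bi V$. Its second edge has an arrowhead at $V$ and does not return to $X$, so it is $V\leftarrow C$ for some $C\in\bI$. But then $C$ is a non-collider, a contradiction.

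For the second claim, by Lemma~\ref{lem:nested} it suffices to consider a test that is dependent by the frame rule. Take a shortest path of $F$ from $A$ to $E$ with interior in $\bZ$. The two path neighbors of an interior node are nonadjacent in $F$. By nestedness, that node is a parent of neither. So the path is open in $\M_\bI$ if it does not use $XY$.

If it uses $XY$, we replace this edge by an open walk with arrowheads at $X$ and $Y$:
\[
\begin{array}{ll}
X\leftarrow U\bi Y & \text{if } U\notin\bZ,\\
X\leftarrow B\to U\bi Y & \text{if } U\in\bZ \text{ and some } B\in\bB \text{ lies in } \bI\setminus\bZ,\\
X\bi B\bi U\bi Y & \text{if } U\in\bZ \text{ and some } B\in\bB \text{ lies in } \bZ\setminus\bI.
\end{array}
\]
One of these cases or their mirror images applies unless $\bZ\setminus\{X,Y\}=\bI\cup\{U,V\}$.

Finally, the empty set separates every pair that is nonadjacent in $F$, so $\M_\bI$ is maximal.
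\end{proof}

\begin{lem}\label{lem:count}
Let $\M$ be a MAG on $n$ nodes that answers all tests of order at most $r$ by the rule of some frame. On $\M$, every level-complete algorithm performs at least $\binom{n-4}{\le r-2}$ tests before it outputs $H_r$.
\end{lem}

\begin{proof}
Fix $\bI\subseteq\bB\cup\bC$ with $|\bI|\le r-2$. The pair $XY$ is in the $r$-skeleton of $\M$ and not in that of $\M_\bI$. Before its output for level $r$, the run on $\M$ must therefore contain a test that the two graphs answer differently. This test has order at most $r$. By Lemma~\ref{lem:alt}, its conditioning set meets $\bB\cup\bC$ in exactly $\bI$. Different sets $\bI$ thus require different tests.
\end{proof}

The argument extends to randomized algorithms that respect the limit on the order and output a wrong $r$-skeleton with probability at most $\delta<1/2$. With the same random bits, the runs on $\M$ and $\M_\bI$ agree until a distinguishing test occurs, so such a test occurs with probability at least $1-2\delta$. The bound then holds in expectation, multiplied by $1-2\delta$.

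\subsection{Comparison with FCI+}

\begin{thm}\label{thm:plus}
For every even $n\ge6$ there is a MAG on $n$ nodes on which FCI+, given any valid degree bound, finishes after $O(n2^{n/2})$ tests, and on which every level-complete algorithm performs at least $2^{n-6}$ tests.
\end{thm}

\begin{proof}
Let $n=2m+4$. Take the frame with $|\bB_0|=|\bC_0|=m$ and $\bB_1=\bC_1=\emptyset$, and let the true graph be $\M_\bB$. By Lemma~\ref{lem:alt}, it follows the frame rule up to order $m+1$. Lemma~\ref{lem:count} gives the lower bound
\[
\binom{2m}{\le m-1}=\frac12\left(2^{2m}-\binom{2m}{m}\right)\ge 2^{2m-2}=2^{n-6}.
\]

Level $0$ of the PC stage leaves $F$, which has $4m+5$ edges and maximum degree $m+3$. The whole stage therefore uses $O(m2^m)$ tests. The only false edge of $F$ is $XY$. Its unique separator $\bB\cup\{U,V\}$ is the set of true neighbors of $X$. So the PC stage finds it and ends with the true skeleton.

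FCI+ now places every arrowhead of $\M_\bB$. Those at core nodes belong to the unshielded colliders
\[
B\to X\bi V,\quad U\to X\bi V,\quad B\to U\bi Y,\quad
C\bi Y\bi U,\quad V\to Y\bi U,\quad C\bi V\bi X,
\]
where $B\in\bB$ and $C\in\bC$. Those at $C$ are placed because adding $C$ to $\bB\cup\{U,V\}$ makes $X$ and $Y$ dependent. A path that never goes against an arrowhead is therefore a directed path of $\M_\bB$.

Consequently, if an edge matches the pattern of FCI+, each of its ends is a proper descendant of a node incident to a bidirected edge. The only such descendants are $X$ and $Y$, and they are no longer adjacent. No edge matches, and FCI+ stops after $O(m2^m+n^3)$ tests.
\end{proof}

\subsection{Comparison with FCI}

On the previous graph FCI is itself slow, because PDS-paths from $X$ reach all of $\bB\cup\bC$. To make FCI fast, we use a true graph in which most nodes are attached to the core only by false edges of the frame. These edges all disappear at one level of the PC stage, before any PDS-path is computed. A level-complete algorithm must finish the preceding level while they are still present.

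\begin{thm}\label{thm:fci}
For infinitely many $n$ there is a MAG on $n$ nodes on which FCI finishes after $T=2^{\Theta(n)}$ tests, and on which every level-complete algorithm performs at least $T^{1.37}$ tests.
\end{thm}

\begin{proof}
Let $w$ be large and even. Take layers $\bL_0,\bL_1,\bL_2,\bL_3$ of sizes $w,w,w,w/2$, and put $\bB_0=\bL_0$ and $\bB_1=\bL_1\cup\bL_2\cup\bL_3$. Form $\bC$ from layers $\bL'_t$ in the same way, so that $n=7w+4$. The true graph $\M$ has the following edges. Every node of $\bL_t$ is a parent of every node of $\bL_{t+1}$, and every node of $\bL_0$ is a parent of $U$ and $X$. The mirror images of these edges are present, and the five core edges of $F$ are bidirected. This graph is ancestral and nested.

An edge of $F$ that is missing from $\M$ has an endpoint in $\bB_1\cup\bC_1$. Choose such an endpoint in the deepest layer. It has no bidirected edges, and the other endpoint is not its descendant. Its $w$ parents therefore separate the pair. Together with Lemma~\ref{lem:nested}, this shows that $\M$ is a MAG.

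\emph{The lower bound.} We show that $\M$ follows the frame rule when $|\bZ|\le w-1$. One direction is Lemma~\ref{lem:nested}. For the other, take a shortest path of $F$ between the tested nodes with interior in $\bZ$. The neighbors in $F$ of a node of $\bL_0\cup\bL'_0$ form a clique, so such a node can only be an end of this path.

Pick $Q_t\in\bL_t\setminus\bZ$ for $t=0,1,2$. From any node of $\bL_0$ to any node of $\bB_1\cup\{U,X\}$ there is a directed path with interior in $\{Q_1,Q_2\}$. Replace each path edge that has an endpoint in $\bL_0$ by such a directed path. Replace each other non-core edge $AE$ inside $\bB\cup\{U,X\}$ by a walk $A\leftarrow\cdots\leftarrow Q_0\to\cdots\to E$ made of two such paths. Do the same on the mirror side, and keep the core edges. All interior nodes of the original path are now colliders, and all inserted nodes are non-colliders outside $\bZ$. The resulting walk is open.

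Lemma~\ref{lem:count} with $r=w-1$ gives the lower bound
\[
\binom{7w}{w-3}=2^{(\alpha-o(1))w},\qquad \alpha=7\log7-6\log6>4.141 .
\]

\emph{The PC stage.} Level $0$ leaves $F$, whose maximum degree is $3.5w+3$. By the second paragraph of the proof, all false edges are gone after level $w$. The true skeleton has maximum degree $2w$. The stage therefore uses at most $n^2\binom{3.5w+2}{\le w}+n^22^{2w}$ tests. It uses at least $2^w$, since it tests a true edge at $X$ given every subset of the other true neighbors of $X$.

\emph{The second stage.} The skeleton is correct, so the arrowheads placed at unshielded colliders are correct. Every triangle of $\M$ consists of three core nodes, or of two core nodes and one node of $\bL_0\cup\bL'_0$. On a PDS-path, an interior node in $\bL_t$ with $t\ge1$ thus has both path neighbors in $\bL_{t-1}$, and an interior node in $\bL_0$ has both in the core. It follows that a PDS-path meeting $\bB_1$ is a single edge or has the form $\bL_{t-1}\to\bL_t\leftarrow\bL_{t-1}$. The same holds on the mirror side.

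Hence the nodes reached from any one node lie in three consecutive layers, or in $\bL_1\cup\bL_0\cup\bL'_0\cup\{U,V,X,Y\}$, or in the mirror image of this set. The second stage uses at most $n^22^{3w+4}$ tests.

Altogether, $T\le2^{(\beta+o(1))w}$ with $\beta=3.5\log3.5-2.5\log2.5$, and $3<\beta<3.021$. Since $1.37\,\beta<4.139<\alpha$, the theorem follows for large $w$.
\end{proof}

\subsection{ICD Compared with FCI}

In iteration $r$, ICD tests an edge $AE$ given sets of $r$ nodes, until one of them separates the pair. It orients the unshielded colliders after each iteration, and stops when no edge has a set to test. In the \emph{original} version \citep{icd20}, the nodes are chosen freely among those that lie on a path between $A$ and $E$ and are within distance $r$ of an endpoint along a PDS-path of such nodes. In the \emph{revised} version \citep{icd21}, each chosen node must be reached from one endpoint by a PDS-path of length at most $r$ whose other nodes are also chosen. The next result does not depend on whether either version is level-complete.

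\begin{thm}\label{thm:icd}
For infinitely many $n$ there is a DAG on $n$ nodes, all observed, on which FCI uses $O(n^4)$ tests, the original ICD uses at least $n^{(1-o(1))\log n}$ distinct tests, and the revised ICD uses at least $n^{(1/2-o(1))\log\log n}$. This holds for every ordering of the tests within an iteration.
\end{thm}

\begin{proof}
Let $w$ be large and odd, and let $\Gamma$ be a complete $w$-ary tree of depth $h=\lceil w/\log w\rceil$. Denote its nodes by $A_1,\dots,A_t$, with root $A_t$. The DAG contains these nodes but not the edges of $\Gamma$. For each $j\le t$ and $i\le w$, add a node $P_j^i\to A_j$. For each edge $e=A_jA_l$ of $\Gamma$ and each $i\le w$, add a node $Q_e^i$ with children $P_j^i$ and $P_l^i$. Finally, add a chain $E_1\to\cdots\to E_t$ and the edges $A_j\to E_j$. Since $2^w\le w^h<t\le2w^h\le w2^{w+1}$, we have $n\ge2^w$ and $\log n=w+O(\log w)$.

\emph{FCI.} A nonadjacent pair containing a chain node is separated by the parents of its last chain node, of which there are at most two. Any other nonadjacent pair either has no common ancestor, or has one of the forms
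\[
(Q_e^i,A_j),\qquad (P_l^i,A_j),\qquad (P_l^i,P_j^i),\qquad (A_l,A_j)
\]
for an edge $e=A_jA_l$ of $\Gamma$. In the first three cases the ancestors of the pair induce a tree, and one parent of the second node separates the pair. In the last case the $w$ parents of $A_j$ separate the pair. No smaller set does, because there are $w$ internally disjoint paths without colliders.

After level $2$, which is reached and completed within $n^4$ tests, the only false edges are those of $\Gamma$, and all degrees are at most $2w+2$. The PC stage ends with the true skeleton, which has no triangles. A PDS-path then reaches only a parent, a child, or another parent of a child. Each node has at most $2w+2$ of these. The total is at most $n^4+2n^22^{2w+2}=O(n^4)$.

\emph{ICD.} The edges of $\Gamma$ survive through iteration $w-1$. Two nodes at distance two in $\Gamma$ are separated by the empty set. So after iteration $0$, every two-edge path of $\Gamma$ is an oriented unshielded collider, and every path of $\Gamma$ from the root is a PDS-path of length at most $h<w-1$. Every node $A_j$ lies on a path from $A_t$ to $E_t$, which follows $\Gamma$ to $A_j$ and then the chain.

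The true edge $A_t\to E_t$ is never deleted, so ICD tests it given every admissible set, in whatever order. Any $r\le w-1$ children of the root form an admissible set, so ICD reaches iteration $r=w-1$. In that iteration the original version admits every set of $w-1$ non-root nodes of $\Gamma$. Their number is
\[
\binom{t-1}{w-1}\ge(2^w/w)^{w-1}=n^{(1-o(1))\log n}.
\]
For the revised version, fix $(w-1)/2$ children of the root and add one child of each. This gives $w^{(w-1)/2}=n^{(1/2-o(1))\log\log n}$ admissible sets.
\end{proof}

The revised version has an optional filter, intended to discard nodes that are not ancestors of the tested pair. All nodes in the sets just counted are ancestors of $E_t$, so no sound filter of this kind removes them.

\section{An Iterative Step with Quadratic Overhead}

We now show that the gap in Theorem~\ref{thm:plus} cannot be widened. Throughout this section the true MAG $\M$ has only directed and bidirected edges, that is, there is no selection bias. The algorithm receives a valid bound $k$ on the number of parents of a node, with $k=n$ if none is known.

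\subsection{Proposed Algorithm}

A small separator may contain nodes far from the pair that it separates. We do not enumerate these nodes. We enumerate sets of neighbors, and derive a full conditioning set from each guess using the separations already found.

\begin{dff}[Shield]
Let $X\notin\bR$. A set $\bZ\not\ni X$ \emph{shields} $X$ from $\bR$ if it separates $X$ from every node of $\bR\setminus\bZ$. A shield of minimum size is \emph{inner} if it also shields $X$ from every other shield of minimum size.
\end{dff}

If $\bZ$ shields $X$ from $\bR$, so does $\bZ\cap\An(\{X\}\cup\bR)$. Minimum shields thus lie in $\An(\{X\}\cup\bR)$. By Fact~\ref{fct:sep}, they are the minimum sets that avoid $X$ and meet all paths from $X$ to $\bR$ in the augmented graph on this ancestral set.

An inner shield always exists, by the standard argument for closest minimum cuts (see, e.g., \citealp{kw}). In the augmented graph, the number of outside neighbors of a node set is submodular. Its minimizers among the sets that contain $X$ and avoid $\bR$ are therefore closed under intersection. The smallest minimizer lies in the component of $X$ left by each minimum shield, so its outside neighbors form an inner shield.

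Algorithm~\ref{alg} maintains an undirected graph $H$ and a recorded separator for every pair that is nonadjacent in $H$. A MAG \emph{fits} a graph $H'\subseteq H$ if its skeleton is $H'$ and all recorded separations hold in it. Consider an ordered pair $(X,Y)$ adjacent in $H$ during iteration $r$. Let $\mathcal R_X$ be the family of sets of at most $\min(r,k)$ neighbors of $X$ other than $Y$, and define $\mathcal R_Y$ symmetrically. The \emph{candidates} for $(X,Y)$ are as follows.
\begin{enumerate}
\item[(C1)] Fix a MAG $\N$ that fits $H$. For each $\bR\in\mathcal R_Y$, choose an inner shield of $X$ from $\bR$ in $\N$. It is a candidate if it has at most $r$ nodes and does not contain $Y$.
\item[(C2)] For each $\bR_X\in\mathcal R_X$ and $\bR_Y\in\mathcal R_Y$, look for a MAG $\N'$ that fits $H-XY$ and a set $\bZ$ of at most $r$ nodes that separates $X$ and $Y$ in $\N'$, with
\[
\bZ\cap\Pa_{\N'}(X)=\bR_X\qquad\text{and}\qquad\bZ\cap\Pa_{\N'}(Y)=\bR_Y .
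\]
If there are any, one such $\bZ$ is a candidate.
\end{enumerate}
Forming the candidates requires no tests.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{a CI oracle on $n$ nodes, and a bound $k$ on the number of parents (default: $k=n$)}
\KwOut{an oriented $r$-skeleton after each iteration $r$}
test all pairs given $\emptyset$; let $H$ consist of the dependent pairs; record $\emptyset$ for the others\;
output $H$, oriented by the FCI rules\;
\For{$r=1,\dots,n-2$}{
  \Repeat{a pass finds no independence}{
    test the adjacent pairs of $H$ given their candidates, stopping at the first independence\;
    \If{an independence was found, with conditioning set $\bZ$}{
      test every edge of $H$ with no endpoint in $\bZ$ given $\bZ$\;
      delete the separated edges, and record $\bZ$ for each\;
    }
  }
  output $H$, oriented by the FCI rules\;
}
\caption{Level-complete discovery with quadratic overhead}
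\label{alg}
\end{algorithm}

\subsection{Correctness}

A path $\langle A,\dots,W',W,E\rangle$ with at least three edges is \emph{discriminating} for $W$ if $A$ and $E$ are nonadjacent and every node strictly between $A$ and $W$ is a collider and a parent of $E$.

\begin{fct}[\citealp{sr,zhang,ali}]\label{fct:equiv}
Two MAGs have the same separations if and only if they have the same skeleton, the same unshielded colliders, and the same collider status at $W$ on every path that is discriminating for $W$ in both. If $\langle A,W,E\rangle$ is unshielded or $\langle A,\dots,W,E\rangle$ is discriminating for $W$, and $\bS$ separates $A$ and $E$, then $W$ is a non-collider on the path if and only if $W\in\bS$. The FCI rules recover the PAG of a MAG from its skeleton and one separator per nonadjacent pair.
\end{fct}

\begin{lem}\label{lem:equiv}
Let $\N$ and $\N'$ be MAGs with the same skeleton. Suppose that every nonadjacent pair $A,E$ has separators $\bS$ in $\N$ and $\bS'$ in $\N'$ such that $\bS=\bS'$ or $\bS\cap\Pa_\N(\{A,E\})=\bS'\cap\Pa_{\N'}(\{A,E\})$. Then $\N$ and $\N'$ have the same separations.
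\end{lem}

\begin{proof}
Consider an unshielded triple with middle node $W$, or a path that is discriminating for $W$ in both graphs. Call its ends $A$ and $E$. Suppose $W$ is a non-collider in $\N$. Then $W\in\bS$, and $W$ is a parent of $A$ or $E$ in $\N$. For a discriminating path, the latter holds because $W\to W'\to E$ forces $W\to E$. In either case of the hypothesis $W\in\bS'$, so $W$ is a non-collider in $\N'$. The converse is symmetric, and Fact~\ref{fct:equiv} applies.
\end{proof}

For a graph $H$ containing the skeleton of $\M$, form $\M[H]$ by adding each missing edge $PQ$ of $H$ to $\M$. Add it as $P\to Q$ if $P$ is an ancestor of $Q$, and as $P\bi Q$ if neither endpoint is an ancestor of the other. The result is ancestral and has the same ancestor relation as $\M$.

\begin{lem}\label{lem:closure}
Suppose $\bS$ separates $A$ and $E$ in $\M$, and no edge of $H$ within $\An(\{A,E\}\cup\bS)$ has its endpoints separated in $\M$ by a subset of $\bS$. Then $\bS$ separates $A$ and $E$ in $\M[H]$.
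\end{lem}

\begin{proof}
Suppose a walk from $A$ to $E$ is open in $\M[H]$ given $\bS$. It lies within $\An(\{A,E\}\cup\bS)$. We replace each added edge $PQ$ on it by a walk of $\M$. If the edge is $P\to Q$ and $P\notin\An(\bS)$, use a directed path from $P$ to $Q$. This path avoids $\bS$ and has the same end marks as the edge.

Otherwise let $\bS'=(\bS\cap\An(\{P,Q\}))\setminus\{P,Q\}$. By hypothesis, $\M$ has a walk from $P$ to $Q$ that is open given $\bS'$, and we may assume that it visits $P$ and $Q$ only at its ends. It lies within $\An(\{P,Q\})$, so it is also open given $\bS$. If it starts with $P\to P'$, then $P'\in\An(Q)$ by acyclicity, and so the added edge has a tail at $P$. The same holds at $Q$. Thus the replacement keeps every arrowhead of the edge, and it can turn a tail into an arrowhead only at a node of $\An(\bS)$.

After all replacements, each collider of the original walk is still a collider. Each non-collider is still a non-collider or has become a collider in $\An(\bS)$. By Fact~\ref{fct:sep}(c), $\bS$ does not separate $A$ and $E$ in $\M$, a contradiction.
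\end{proof}

\begin{lem}\label{lem:shield}
In a MAG, let $X$ be a proper ancestor of $Y$ that is not adjacent to $Y$.
\begin{enumerate}
\item[(a)] Every $\bZ\subseteq\An(Y)\setminus\{Y\}$ that shields $X$ from $\Pa(Y)$ separates $X$ and $Y$. In particular, $\Pa(Y)$ does.
\item[(b)] If some set of at most $r$ nodes separates $X$ and $Y$, then there is $\bR\subseteq\Pa(Y)$ with $|\bR|\le r$ such that every inner shield of $X$ from $\bR$ has at most $r$ nodes and separates $X$ and $Y$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) An open walk from $X$ to $Y$ lies within $\An(Y)$, so its last edge is $P\to Y$ for a parent $P\ne X$. This $P$ is a non-collider, hence outside $\bZ$, and the walk up to $P$ is open. This contradicts shielding.

(b) For $\bR\subseteq\Pa(Y)$, let $f(\bR)$ be the minimum size of a shield of $X$ from $\bR$. This function is monotone and $f(\emptyset)=0$. A separator of $X$ and $Y$ shields $X$ from $\Pa(Y)$, since an open walk to a parent outside the separator would extend to $Y$. So $f\le r$. Start with $\bR=\emptyset$, and add one parent at a time as long as some addition increases $f$. At the end, $|\bR|\le r$ and $f(\bR\cup\{P\})=f(\bR)$ for all $P\in\Pa(Y)$.

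Let $\bZ^*$ be an inner shield from $\bR$, and fix $P\in\Pa(Y)$. Let $\bZ$ be a minimum shield from $\bR\cup\{P\}$. It is also a minimum shield from $\bR$, so $\bZ^*$ shields $X$ from $\bZ$. Hence so does $\bZ'=\bZ^*\cap\An(\{X\}\cup\bZ)$.

Suppose a walk from $X$ to a node $P'\in(\bR\cup\{P\})\setminus\bZ'$ is open given $\bZ'$. Its initial segments are open, so it contains no node of $\bZ\setminus\bZ'$. Thus $P'\notin\bZ$, no non-collider of the walk is in $\bZ$, and all its colliders are in $\An(\{X\}\cup\bZ)$. By Fact~\ref{fct:sep}(c), $\bZ$ does not separate $X$ and $P'$, a contradiction. So $\bZ'$ shields $X$ from $\bR\cup\{P\}$, and $\bZ'=\bZ^*$ because $\bZ^*$ has minimum size.

Since $P$ was arbitrary, $\bZ^*$ shields $X$ from $\Pa(Y)$. Also $\bZ^*\subseteq\An(\{X\}\cup\bR)\subseteq\An(Y)\setminus\{Y\}$, so (a) applies.
\end{proof}

\begin{thm}\label{thm:correct}
In the absence of selection bias, and given a valid bound $k$, Algorithm~\ref{alg} is level-complete. Every arrowhead and tail that it outputs is a true statement about ancestry in $\M$, and its last output is the PAG of $\M$.
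\end{thm}

\begin{proof}
The first output has skeleton $H_0$. Suppose iteration $r$ starts from $H_{r-1}$. It performs only tests of order at most $r$, so $H_r\subseteq H\subseteq H_{r-1}$ throughout.

At the start of a pass, no edge of $H$ is separated in $\M$ by a subset of a recorded set. For subsets with fewer than $r$ nodes, this follows from $H\subseteq H_{r-1}$. A recorded set with exactly $r$ nodes was tried on all edges when it was found. By Lemma~\ref{lem:closure}, all recorded separations hold in $\M[H]$. So $\M[H]$ is a MAG that fits $H$. In particular, the MAG $\N$ in (C1) exists, and by Lemma~\ref{lem:equiv} it has the same separations as $\M[H]$.

We show that a pass finds an independence whenever $H\ne H_r$. Among the edges of $H$ outside $H_r$, choose $XY$ with $\An(\{X,Y\})$ minimal under inclusion.

\emph{Case 1: one endpoint, say $X$, is an ancestor of the other.} Take $\bR$ from Lemma~\ref{lem:shield}(b), applied to $\M$. Then $\bR\in\mathcal R_Y$. The set $\mathbf A=\An(\{X\}\cup\bR)$ is contained in $\An(Y)\setminus\{Y\}$. By the choice of $XY$, every edge of $H$ within $\mathbf A$ belongs to $H_r$. By Lemma~\ref{lem:closure}, $\M$ and $\M[H]$ agree on all tests of order at most $r$ that involve only nodes of $\mathbf A$.

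In both graphs the minimum shields of $X$ from $\bR$ lie in $\mathbf A$, and in $\M$ they have at most $r$ nodes. So $\M$, $\M[H]$ and $\N$ have the same minimum shields from $\bR$, and the same inner ones. By Lemma~\ref{lem:shield}(b), rule (C1) produces a candidate for $\bR$, and it separates $X$ and $Y$ in $\M$.

\emph{Case 2: neither endpoint is an ancestor of the other.} Then $X$ and $Y$ have no proper descendants in $\An(\{X,Y\})$, so every other pair in this set has a strictly smaller set of ancestors. Hence every edge of $H-XY$ within $\An(\{X,Y\})$ belongs to $H_r$. Let $\bZ\subseteq\An(\{X,Y\})$ separate $X$ and $Y$ in $\M$, with $|\bZ|\le r$. By Lemma~\ref{lem:closure}, it also separates them in $\M'=\M[H-XY]$. The recorded separations hold in $\M'$ because it is a subgraph of $\M[H]$. So $\M'$ is a MAG that fits $H-XY$.

Put $\bR_X=\bZ\cap\Pa_{\M'}(X)$ and $\bR_Y=\bZ\cap\Pa_{\M'}(Y)$. Both have at most $r$ nodes. If $r>k$, then Lemma~\ref{lem:shield}(a) and $H\subseteq H_{r-1}$ show that no directed edge was added in forming $\M'$, so both have at most $k$ nodes. Thus $\bR_X\in\mathcal R_X$ and $\bR_Y\in\mathcal R_Y$, and (C2) produces a candidate $\bZ'$ for this pair, from some MAG $\N'$. By Lemma~\ref{lem:equiv}, $\N'$ and $\M'$ have the same separations. So $\bZ'$ separates $X$ and $Y$ in $\M'$, and hence in its subgraph $\M$.

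Iteration $r$ therefore ends with $H=H_r$. By Lemma~\ref{lem:closure} and Fact~\ref{fct:equiv}, the output for each $r\ge0$ is the PAG of $\M[H_r]$. This MAG has the same ancestor relation as $\M$, and equals $\M$ when $r=n-2$.
\end{proof}

\subsection{Complexity Analysis}

\begin{thm}\label{thm:upper}
Let $\M$ be a MAG without selection bias in which every node has at most $k$ parents. Let $T$ be the number of tests that the PC stage, stopped after level $k$, performs on $\M$ under any ordering. Then Algorithm~\ref{alg} performs $O(n^6T^2)$ tests on $\M$.
\end{thm}

\begin{proof}
Consider a pair $(X,Y)$ adjacent in $H$ during iteration $r$, and let $s=\min(r,k)$. We claim that $|\mathcal R_X|\le nT$. This is clear if $s=0$. Otherwise, since $H\subseteq H_{r-1}$, the PC stage deletes no edge of $H$ at the levels below $s$. It therefore tests $(X,Y)$ given every member of $\mathcal R_X$ with fewer than $s$ nodes, so there are at most $T$ such members. Every other member arises from one of them by adding a node, which proves the claim. The same bound holds for $\mathcal R_Y$.

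An ordered pair thus has at most $nT+(nT)^2$ candidates, and a pass uses $O(n^4T^2)$ tests. Each pass deletes an edge or ends an iteration, so there are $O(n^2)$ passes in total.
\end{proof}

\begin{cor}
For a benchmark algorithm that performs $T(\M)$ tests on $\M$, let $\gamma$ be the infimum of the exponents $c$ for which some level-complete algorithm performs at most $n^{O(1)}T(\M)^c$ tests on every MAG $\M$ without selection bias. Both algorithms receive the same degree bound, if any. Then $\gamma=2$ for FCI+, and $1.37\le\gamma\le2$ for FCI.
\end{cor}

\begin{proof}
Both benchmarks contain the PC stage, so Theorems~\ref{thm:correct} and~\ref{thm:upper} give $\gamma\le2$. The lower bounds follow from Theorems~\ref{thm:plus} and~\ref{thm:fci}, where the numbers of tests are exponential in $n$ and polynomial factors do not affect the exponent.
\end{proof}

\section{Conclusions}

Completing each order of tests before starting the next has a price that neither orientation nor reordering can remove. When latent confounders are allowed, every level-complete algorithm is exponentially more expensive than FCI on some graphs, and essentially quadratically more expensive than FCI+ on others. Without selection bias, a square and a polynomial factor always suffice. The overhead of ICD relative to FCI, in contrast, is not bounded by any polynomial.

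These are worst-case statements about oracle calls. They are consistent with the savings that \citet{icd20} observed on random sparse graphs, and they make no claim about running time or finite-sample accuracy. We leave open the exact exponent against FCI, which lies between $1.37$ and $2$, and whether the quadratic upper bound extends to selection bias.

\end{document}
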